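# The Effect of the Shift in the Block-Diagonal and Anti-block-Diagonal Splitting Iteration Method for Absolute Value Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-diagonal and anti-block-diagonal splitting (BAS) method for $Ax-|x|=b$ contains a shift $\alpha$. For $\alpha=0$ it is the Picard iteration at half speed. We ask what a nonzero shift can gain, in the worst case over $b$, when the equation is uniquely solvable for every $b$. A lower bound on the convergence factor shows that $\alpha=0$ is the unique optimum for symmetric matrices, inverse-nonnegative matrices and matrices of order at most two. In order three, a shift can give global convergence where the Picard iteration fails. If BAS reduces every error in an inner-product norm, then the Picard factor is less than $\pi/2$, and this constant is sharp. If BAS reduces every error in an arbitrary norm, then the Picard factor can be arbitrarily close to $\sqrt3$, but is at most $\exp(C\sqrt{\log 2n})$ in order $n$, with $C$ an absolute constant.

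**Keywords:** Absolute value equation · Block-diagonal and anti-block-diagonal splitting · Optimal shift · Picard iteration · Convergence

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. We study the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1}$$

which is closely related to the linear complementarity problem [2]. Throughout, $A$ is nonsingular and (1) has a unique solution $x^*$ for every $b$. We write $B=A^{-1}$.

The simplest stationary method for (1) is the Picard iteration [3],

$$x^{(k+1)}=B(|x^{(k)}|+b). \tag{2}$$

Several other methods introduce $y=|x|$ and split the resulting block system. They include the SOR-like method [4,6], the fixed point iteration [5], the shifted block methods of [8], and the following method of Li and Wu [1].

**The BAS method.** Let $\alpha\in\mathbb R$ be *admissible*, that is, $\alpha\ne-1$ and $\alpha I+A$ is nonsingular. From a pair $(x^{(0)},y^{(0)})$, compute

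$$\begin{cases}x^{(k+1)}=(\alpha I+A)^{-1}(\alpha x^{(k)}+y^{(k)}+b),\\ y^{(k+1)}=\dfrac1{1+\alpha}\,(|x^{(k)}|+\alpha y^{(k)}).\end{cases} \tag{3}$$

For $\alpha\ge0$, convergence is proved in [1] under the condition $(1+\alpha)\|(\alpha I+A)^{-1}\|_2<1$. This implies $\|B\|_2<1$, in which case (2) already converges. Moreover, the experimentally best shift is zero in all fifteen tests of [1]. This raises a question: **can the shift ever help, and by how much?**

The closest earlier results concern the SOR-like and fixed point iterations. Chen et al. [6] and Liu et al. [7] assume $\|B\|_2<1$ and minimize upper bounds for the convergence factor. The minimizers found in [7] reduce both methods to (2). Upper bounds, however, cannot show that another parameter is slower, and these results do not address matrices for which (2) fails.

We prove a lower bound on the convergence factor of (3) for every $A$ and every admissible shift. We then construct matrices for which (3) converges globally and (2) does not. Finally, we bound how fast (2) can diverge when (3) is a contraction. For inner-product norms the sharp constant is $\pi/2$. The upper bound in that case adapts the Gaussian argument in the matrix cube theorem of Ben-Tal and Nemirovski [11], see also Nesterov [12]. Arbitrary norms need a different argument, which uses the block structure of (3).

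The rest of the paper is arranged as follows. Section 2 contains the results and their proofs. Section 3 gives two examples, including the test problem of [1]. Section 4 draws conclusions.

## 2 The Shift in the BAS Method

Let $\mathcal D$ be the set of diagonal matrices with entries in $[-1,1]$. A *signature* $\Sigma$ is a diagonal matrix with diagonal entries $\pm1$. Put

$$h=\frac1{1+\alpha},\qquad \theta=\alpha h=1-h,\qquad S=(\alpha I+A)^{-1}=(I+\alpha B)^{-1}B,$$

$$M(D)=\begin{bmatrix}\alpha S&S\\ hD&\theta I\end{bmatrix},\qquad D\in\mathcal D. \tag{4}$$

For any vectors $u,v$ there is $D\in\mathcal D$ with $|u|-|v|=D(u-v)$. Hence the errors $e_k=(x^{(k)}-x^*,\,y^{(k)}-|x^*|)$ satisfy $e_{k+1}=M(D_k)e_k$ with $D_k\in\mathcal D$.

The worst-case convergence factor of BAS is

$$r(\alpha)=\lim_{k\to\infty}\Big(\sup_{b,\ e_0\ne0}\frac{\|e_k\|}{\|e_0\|}\Big)^{1/k}.$$

The limit exists by submultiplicativity and does not depend on the norm. The *Picard factor* $r_P$ is defined in the same way for (2). For $\alpha=0$, the even and odd terms of $\{x^{(k)}\}$ are two Picard sequences with arbitrary starting vectors, so $r(0)=\sqrt{r_P}$.

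We call BAS *contractive* in a norm on $\mathbb R^{2n}$ if $\|e_1\|<\|e_0\|$ for every $b$ and every $e_0\ne0$. We also use the quantities

$$\mu=\max\{|\lambda|:\lambda\text{ is a real eigenvalue of }B\Sigma\text{ for some signature }\Sigma\},$$

$$\kappa=\inf_{\|\cdot\|}\ \max_{D\in\mathcal D}\|BD\|,\qquad \nu=\inf_\Lambda\|\Lambda B\Lambda^{-1}\|_2.$$

The infima run over induced matrix norms and positive diagonal matrices, respectively. The number $\mu$ is Rump's sign-real spectral radius of $B$ [9]. It is known that unique solvability for every $b$ is equivalent to $\mu<1$, and also to $\det(I-B\Sigma)>0$ for all signatures. Furthermore,

$$\mu=\max_{y\ne0}\ \min_{y_i\ne0}|(By)_i/y_i|.$$

See [10, Sect. 2] for these facts. Taking $y=A\mathbf 1$, where $\mathbf 1=(1,\dots,1)^T$, gives $\mu>0$.

**Lemma 1.** *Let $\alpha$ be admissible.*

(a) *BAS is contractive in a norm if and only if $\max_{D\in\mathcal D}\|M(D)\|<1$.*

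(b) *$\mu\le\max_\Sigma\rho(B\Sigma)\le r_P\le\kappa\le\nu$.*

(c) *If $z$ is a real eigenvalue of $M(D)$ for some $D\in\mathcal D$, then $r(\alpha)\ge|z|$.*

*Proof.* (a) Sufficiency is clear. Conversely, let $e_0=(x,y)$ and $D=\operatorname{diag}(d_i)\in\mathcal D$. By the intermediate value theorem, there is $x^*$ with $|x_i^*+x_i|-|x_i^*|=d_ix_i$ for all $i$. For $b=Ax^*-|x^*|$ we get $e_1=M(D)e_0$. Necessity follows by compactness.

(b) Fix the initial error and $k$, and take $x^*=s\Sigma\mathbf 1$ with $s$ large. The first $k$ iterates then stay in the orthant of $x^*$. Hence $r_P\ge\rho(B\Sigma)$, and in the same way $r(\alpha)\ge\rho(M(\Sigma))$. The other inequalities follow from the definitions.

(c) The function $\det(zI-M(D))$ is affine in each $d_i$, so $\det(zI-M(\Sigma))\le0$ for some signature. The characteristic polynomial of $M(\Sigma)$ is monic of even degree. It therefore has a real root of modulus at least $|z|$. □

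Our first theorem gives a lower bound for every nonzero shift, positive or negative.

**Theorem 1.** *For every admissible $\alpha\ne0$,*

$$r(\alpha)>\sqrt\mu .$$

*Proof.* For real $z\ne0$ put $t=\alpha(1-z)/z$. Substitution in (4) shows that $(x,\,z(A-tI)x)$ is an eigenvector of $M(D)$ with eigenvalue $z$ whenever $x\ne0$ and

$$z^2(1-t)(A-tI)x=Dx. \tag{5}$$

By the definition of $\mu$, there are $x\ne0$ and a signature $\Sigma$ with $Ax=\mu^{-1}\Sigma x$. Thus (5) holds for the diagonal matrix

$$D(z)=z^2(1-t)(\mu^{-1}\Sigma-tI).$$

Take $z=\operatorname{sign}(\alpha)\sqrt\mu$. Then $t>0$. If $t\le1$, we have

$$\|D(z)\|_2\le(1-t)(1+\mu t)<1.$$

So $D(z')\in\mathcal D$ for some real $z'$ with $|z'|>\sqrt\mu$, and Lemma 1(c) applies.

If $t>1$, we use the eigenvalue $\theta$ of $M(0)$. For $\alpha>-1$, the identity $\theta=z(1+h(t-1))$ gives $|\theta|>|z|$. For $\alpha<-1$ we have $\theta>1$. Lemma 1(c) applies again. □

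**Corollary 1.** *If $r_P=\mu$, then $\alpha=0$ is the unique minimizer of $r(\alpha)$, and $r(\alpha)>r_P$ for every admissible $\alpha$. This holds in each of the following cases:*

(a) *$A$ is diagonally similar to a normal matrix that has a real eigenvalue of least modulus, for example when $A$ is symmetric;*

(b) *$A^{-1}\ge0$ entrywise, for example when $A$ is an M-matrix;*

(c) *$n\le2$.*

*Proof.* The first statement follows from Theorem 1 and $r(0)=\sqrt\mu>\mu$. In case (a), if $\lambda$ is that eigenvalue, then $\nu\le1/|\lambda|\le\mu$.

The Picard errors are bounded entrywise by powers of $|B|$ applied to the modulus of the initial error, so $r_P\le\rho(|B|)$. If $B\ge0$ or $B$ is triangular, then $\rho(|B|)\le\mu$. This proves (b) and the triangular case of (c).

If $n=2$ and $B$ is not triangular, a positive diagonal similarity makes $|b_{12}|=|b_{21}|$. Then $B$ or $B\operatorname{diag}(1,-1)$ is symmetric, so $\nu\le\mu$. □

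To construct matrices for which the shift helps, note that (4), with $S=(I+\alpha B)^{-1}B$, makes sense for singular $B$ as well.

**Lemma 2.** *Let $Z$ be real and skew-symmetric, let $\Sigma$ be a signature, and put $B_0=Z\Sigma$. Let $\alpha>0$ with $I+\alpha B_0$ nonsingular. Suppose that the matrices (4) formed with $B_0$ satisfy $\max_D\|M(D)\|<1$ in some norm. Then, for small $\varepsilon>0$, the matrix $A=\Sigma(Z+\varepsilon I)^{-1}$ has the following properties.*

(a) *The AVE is uniquely solvable for every $b$, BAS is contractive in the same norm, and $r_P>\rho(Z)$.*

(b) *If $\rho(Z)\ge1$, then for every $b$ with $\Sigma x^*>0$, the Picard iteration fails to converge from almost every starting vector.*

*Proof.* Here $B=B_0+\varepsilon\Sigma$, so the strict norm bound persists for small $\varepsilon$. The map (3) is then a Banach contraction. Its fixed points are exactly the pairs $(x,|x|)$ with $x$ solving (1). Also $\rho(B\Sigma)=\rho(Z+\varepsilon I)>\rho(Z)$. This proves (a).

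In (b), a convergent Picard sequence eventually stays in the orthant of $x^*$. Its error must then lie in the stable subspace of $B\Sigma$, which is a proper subspace. The Picard map has finitely many affine pieces, all nonsingular, so preimages of null sets are null. □

By Corollary 1, the order in the next theorem is the smallest possible.

**Theorem 2.** *For every sufficiently small $\alpha>0$ there is $A\in\mathbb R^{3\times3}$ for which BAS is contractive in some norm, while for an open set of vectors $b$ the Picard iteration fails to converge from almost every starting vector.*

*Proof.* Let $Zx=3^{-1/2}\,\mathbf 1\times x$ (the cross product), $\Sigma=\operatorname{diag}(1,1,-1)$ and $B_0=Z\Sigma$. Then $\rho(Z)=1$, and it suffices to verify the hypothesis of Lemma 2.

The range of $B_0$ is the plane $\Pi=\mathbf 1^\perp$. Identify $\Pi$ with $\mathbb C$ through the basis $(1,-1,0)/\sqrt2$, $(1,1,-2)/\sqrt6$. Then

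$$Z\zeta=i\zeta,\qquad W\zeta:=(I+B_0)\zeta=\Big(1+\frac i3\Big)\zeta+\frac{2i}3\,\bar\zeta .$$

Let $(x_{k+1},y_{k+1})=M(D_k)(x_k,y_k)$ with arbitrary $D_k\in\mathcal D$, and put $v_k=B_0y_k$. After one step, $w_k=(x_k,v_k)$ lies in $\Pi^2$ and evolves by

$$T_\alpha(D)(x,v)=\big((I+\alpha B_0)^{-1}(\alpha B_0x+v),\ \theta v+hB_0Dx\big).$$

At $\alpha=0$, this map and its derivative in $\alpha$ are

$$T_0(D)(x,v)=(v,B_0Dx),\qquad T_0'(D)(x,v)=(B_0(x-v),\ v-B_0Dx).$$

Let $m=160$. For a unit vector $w_0\in\Pi^2$, define

$$F(\alpha)=\|T_\alpha(D_{m-1})\cdots T_\alpha(D_0)w_0\|_2^2 .$$

Since $\|T_0(D)\|_2\le1$, we have $F(0)\le1$. We claim that $F(0)=1$ implies $F'(0)<0$.

Suppose $F(0)=1$ and consider the trajectory at $\alpha=0$. Then $w_k=(x_k,x_{k+1})$, and every step preserves the norm. This forces $x'=\Sigma D_kx_k$ to lie in $\Pi$ with $|x'|=|x_k|$. The vectors $x_k\pm x'$ lie in $\Pi$ and have disjoint supports. One of them has at most one nonzero entry, and therefore vanishes. Hence $x_{k+2}=\pm ix_k$.

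Preservation of the norm also gives $T_0(D_k)^Tw_{k+1}=w_k$. Consequently,

$$\begin{aligned}\tfrac12F'(0)&=\sum_{k=0}^{m-1}\big(\langle x_{k+1},B_0(x_k-x_{k+1})\rangle+\langle x_{k+2},x_{k+1}-x_{k+2}\rangle\big)\\ &\le4+\sum_{k=0}^{m-1}\big(\langle x_{k+1},Wx_k\rangle-\langle x_{k+1},Wx_{k+1}\rangle\big),\end{aligned} \tag{6}$$

where $4$ bounds the two end terms created by shifting the index.

Consider four consecutive terms of the last sum. Up to signs, the five vectors involved are $a,c,ia,ic,a$, with $|a|^2+|c|^2=1$. The four terms $\langle x_{k+1},Wx_{k+1}\rangle$ add up to $2$. The four terms $\langle x_{k+1},Wx_k\rangle$ are, up to signs, $p_1\pm q_1$ and $p_2\pm q_2$, where

$$p_1=\operatorname{Re}\big((1+\tfrac i3)a\bar c\big),\qquad p_2=\operatorname{Re}\big((\tfrac13+i)a\bar c\big),\qquad |q_j|\le\tfrac23|ac| .$$

We have $|p_1|+|p_2|\le\frac{4\sqrt2}3|ac|$ and $|p_j|\le\frac{\sqrt{10}}3|ac|$. Since $\sqrt{10}+2<4\sqrt2$ and $|ac|\le\frac12$, these four terms add up to at most

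$$2\max(|p_1|,|q_1|)+2\max(|p_2|,|q_2|)\le\tfrac{4\sqrt2}3<1.9 .$$

Each of the forty groups in (6) thus contributes less than $-0.1$, which proves the claim.

The parameters $(w_0,D_0,\dots,D_{m-1})$ range over a compact set. On a neighbourhood of the set where $F(0)=1$, we have $F'(\alpha)<0$ for all small $\alpha$. Outside that neighbourhood, $F(0)$ is bounded away from $1$. Hence $\max F(\alpha)<1$ for every small $\alpha>0$.

For such $\alpha$, the vectors $w_k$ decay geometrically, uniformly in the $D_k$. So do the vectors $y_{k+1}=\theta y_k+hD_kx_k$, because $0<\theta<1$. As in [14], for a suitable $\gamma<1$ the formula

$$\|e\|=\sup_{k\ge0}\ \sup_{D_j\in\mathcal D}\ \gamma^{-k}\|M(D_{k-1})\cdots M(D_0)e\|_2$$

defines a norm in which $\|M(D)\|\le\gamma$. □

We now ask how large the Picard factor can be when BAS is contractive. We begin with inner-product norms, which include the weighted Euclidean norms used for these block methods.

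**Theorem 3.** *If BAS is contractive in an inner-product norm for some admissible $\alpha$, then*

$$r_P\le\nu<\frac\pi2 .$$

*Proof.* There is a positive semidefinite matrix $Y$ of trace one with

$$(BYB^T)_{ii}\ge\nu^2Y_{ii},\qquad i=1,\dots,n. \tag{7}$$

Otherwise, the diagonals of the matrices $BYB^T-\nu^2Y$ form a compact convex set that misses the nonnegative orthant. Strict separation then gives a positive diagonal $\Lambda$ for which $B^T\Lambda^2B-\nu^2\Lambda^2$ is negative definite. This contradicts the definition of $\nu$.

Write the norm as $\|e\|^2=e^TPe$. Since $\theta$ is an eigenvalue of $M(0)$, we have $|\theta|<1$ and so $h>0$. Let $y$ be a centred Gaussian vector with covariance $Y$. Put $x=By$ and $e=(x,y)$, and let $g$ be the second block of $Pe$. By (4),

$$M(D)e=e+h\,(0,\ Dx-y).$$

Almost surely $e\ne0$, so $e^TPM(D)e<e^TPe$ for all $D\in\mathcal D$. The choice $d_i=\operatorname{sign}(g_ix_i)$ gives $\sum_i|g_ix_i|<g^Ty$.

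Standard jointly Gaussian variables $U,V$ with correlation $s$ satisfy

$$\mathbb E|UV|=\frac2\pi\big(\sqrt{1-s^2}+s\arcsin s\big)\ge\frac2\pi .$$

Writing $\sigma$ for the standard deviation and using (7), we obtain

$$\frac{2\nu}\pi\sum_i\sigma(g_i)\sigma(y_i)\le\mathbb E\sum_i|g_ix_i|<\mathbb E\,g^Ty\le\sum_i\sigma(g_i)\sigma(y_i).$$

Thus $\nu<\pi/2$. □

The next theorem shows that this constant is sharp, and that other norms go beyond it.

**Theorem 4.** (a) *Let $1\le c<\pi/2$. There is $n$ such that, for every sufficiently large $\alpha$, some $A\in\mathbb R^{n\times n}$ has $r_P>c$ and makes BAS contractive in an inner-product norm.*

(b) *Let $1\le c<\sqrt3$. For every sufficiently large $\alpha$, some $A\in\mathbb R^{6\times6}$ has $r_P>c$ and makes BAS contractive in some norm.*

*Proof.* Let $n\ge4$ be even, $\varphi_i=2\pi i/n$ and $u_i=(\cos\varphi_i,\sin\varphi_i)^T$. Let $V\in\mathbb R^{n\times2}$ have rows $\sqrt{2/n}\,u_i^T$, and let $\Sigma=\operatorname{diag}(I_{n/2},-I_{n/2})$. Then $V^TV=I$. Also $V^T\Sigma V=0$, because $u_{i+n/2}=-u_i$.

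Let $J$ be the rotation of $\mathbb R^2$ through a right angle. We apply Lemma 2 to $Z=cVJV^T$, for which $\rho(Z)=c$. The matrix $B_0=Z\Sigma$ satisfies $B_0V=0$ and $B_0^2=0$, so $S=B_0$ for every $\alpha$. With $\eta=cJV^T\Sigma y$,

$$M(D)(x,y)=(\alpha B_0x+V\eta,\ \theta y+hDx).$$

Consider the subspaces $X_1=\{x=0,\ \eta=0\}$ and $X_2=\{x\in\operatorname{range}V\}$ of $\mathbb R^{2n}$. Every $M(D)$ acts on $X_1$ as $\theta I$ and maps the whole space into $X_2$. On $X_2/X_1$, write $x=V(\eta+\zeta)$ and use $(\eta,\zeta)$ as coordinates. The induced map is

$$\eta^+=\eta+hs,\qquad \zeta^+=-hs,\qquad s=(F-I)\eta+F\zeta, \tag{8}$$

where $F=cJV^T\Sigma DV$.

The matrices $M(D)$ thus have a common block triangular form, with diagonal blocks $\theta I$, (8) and $0$. Rescaling the blocks makes the off-diagonal blocks uniformly small. It therefore suffices to find a norm in which (8) is a strict contraction, uniformly in $D$, for small $h>0$. Combining the block norms by a weighted sum of squares preserves the inner-product property.

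(a) If $\eta$ has polar angle $\psi$, then

$$\eta^TF\eta\le\frac cn\sum_{i=1}^n|\sin2(\varphi_i-\psi)|\ \|\eta\|_2^2 .$$

The coefficient tends to $2c/\pi<1$ as $n\to\infty$, uniformly in $\psi$. Fix $n$ so that it is at most $\gamma<1$. Since $\|F\|_2\le2$, we have $\|s\|_2^2\le13(\|\eta\|_2^2+\|\zeta\|_2^2)$. Using $4h\|\eta\|_2\|\zeta\|_2\le8h^2\|\eta\|_2^2+\frac12\|\zeta\|_2^2$, we get

$$\|\eta^+\|_2^2+\|\zeta^+\|_2^2\le\big(1-2h(1-\gamma)+34h^2\big)\|\eta\|_2^2+\big(\tfrac12+26h^2\big)\|\zeta\|_2^2 .$$

Both coefficients are less than $1$ for small $h$.

(b) Take $n=6$ and $\gamma=c/\sqrt3<1$. The $u_i$ are $\pm a_1,\pm a_2,\pm a_3$ with $a_1+a_2+a_3=0$, and

$$F=\frac{2c}3\sum_{j=1}^3\delta_jJa_ja_j^T,\qquad|\delta_j|\le1 .$$

Use the norm $\|\eta\|=\max_j|a_j^T\eta|$. Since the three numbers $a_j^T\eta$ add up to zero, $\sum_j|a_j^T\eta|=2\|\eta\|$. Also $|a_l^TJa_j|=\sqrt3/2$ for $l\ne j$. Hence

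$$|a_l^TF\eta|\le\gamma\,(2\|\eta\|-|a_l^T\eta|).$$

This gives $\|F\|\le2$, and $\|\theta I+hF\|\le1-h(1-\gamma)$ for $h\le\frac12$. Therefore

$$\|\eta^+\|\le(1-h(1-\gamma))\|\eta\|+2h\|\zeta\|,\qquad \|\zeta^+\|\le3h\|\eta\|+2h\|\zeta\| .$$

For small $h$, (8) is a strict contraction in the norm $\|\eta\|+\frac{1-\gamma}6\|\zeta\|$. □

To treat arbitrary norms, we need to bound a family of matrices by means of its real resolvents.

**Lemma 3.** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$, and let $G\in\mathbb R^{n\times n}$ and $K\ge1$ satisfy $\|(I-DG)^{-1}\|\le K$ for all $D\in\mathcal D$. Put $L=\max_D\|DG\|$. Then*

$$L\le4mK^mn^{1/m}\qquad\text{for every integer }m\ge1 .$$

*If the norm has the form $\|Ww\|_p$, with $W$ of full column rank and $1\le p<\infty$, then also $L\le2(4K)^{q+1}$, where $q=\max(p,2)$.*

*Proof.* Choose $D_0\in\mathcal D$ and a unit vector $w_0$ such that $v=D_0Gw_0$ has norm $L$. For an index set $\Omega$, let $v_\Omega$ be $v$ with the entries outside $\Omega$ replaced by zero. Fix an integer $N\ge1$. For each of the $N$ numbers $t=1-N,\,3-N,\dots,N-1$, define

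$$\Omega_t=\{i\in\Omega:\ |(G(v_\Omega+tw_0))_i|<|(Gw_0)_i|\}.$$

These sets are disjoint, because distinct values of $t$ differ by at least $2$.

Fix $t$ and put $w=v_\Omega+tw_0$. For $i\in\Omega\setminus\Omega_t$ we have $|v_i|\le|(Gw_0)_i|\le|(Gw)_i|$. So there is $D\in\mathcal D$ with $DGw=v_{\Omega\setminus\Omega_t}$. Then $(I-DG)w=tw_0+v_{\Omega_t}$, and

$$\|v_\Omega\|\le N+\|w\|\le2KN+K\|v_{\Omega_t}\| . \tag{9}$$

Take $N=\lfloor n^{1/m}\rfloor+1\le2n^{1/m}$. Some $\Omega_t$ has at most $|\Omega|/N$ elements. Starting from $\Omega=\{1,\dots,n\}$ and repeatedly passing to such a set, we reach the empty set within $m$ steps. By (9), $L\le2KN(1+K+\dots+K^{m-1})$, which gives the first bound.

For the second bound, we use the cotype inequality for $\ell_p$,

$$\Big(\sum_t\|f_t\|_p^q\Big)^{1/q}\le2\max_\pm\Big\|\sum_t\pm f_t\Big\|_p ,$$

a standard consequence of the Khintchine and Minkowski inequalities (see [13, Chap. 6]). Take $\Omega=\{1,\dots,n\}$ and $N=\lceil(4K)^q\rceil$. Every sum $\sum_t\pm v_{\Omega_t}$ has the form $DGw_0$ with $D\in\mathcal D$, so its norm is at most $L$. Hence $\|v_{\Omega_t}\|\le2N^{-1/q}L\le L/(2K)$ for some $t$. Now (9) gives $L\le4KN\le2(4K)^{q+1}$. □

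**Theorem 5.** *There is an absolute constant $C$ with the following property. If BAS is contractive in some norm on $\mathbb R^{2n}$ for some admissible $\alpha$, then*

$$r_P\le\kappa\le\exp\big(C\sqrt{\log2n}\,\big).$$

*If that norm has the form $\|We\|_p$, with $W$ of full column rank and $1\le p<\infty$, then $\kappa\le C^p$, independently of $n$.*

*Proof.* As before, $|\theta|<1$ and $0<h<2$. Put

$$z=1+\frac h2,\qquad\tau=\frac23,\qquad\gamma=\frac{3\theta}{2z},\qquad R_D=h\,(zI-M(D))^{-1}.$$

The Neumann series gives $\|R_D\|\le2$. Block inversion gives

$$R_0=\begin{bmatrix}U&G\\0&\tau I\end{bmatrix},\qquad G=\tau\Big(zA+\frac\theta2I\Big)^{-1},\qquad U=\frac hzI+\gamma G. \tag{10}$$

Let $E_1,E_2$ be the injections of $\mathbb R^n$ as the first and second block, and put $N_D=E_2DE_1^T$. Then $R_D^{-1}=R_0^{-1}-N_D$. It follows that $I-DG$ is nonsingular and

$$R_DE_2=R_0E_2(I-DG)^{-1},\qquad R_DN_DR_0=R_D-R_0 .$$

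Also $\|hN_D\|=\frac12\|M(D)-M(-D)\|\le1$.

Give $\mathbb R^n$ the norm $\|w\|_*=\|R_0E_2w\|$. Call a matrix *bounded* if its induced $*$-norm is at most an absolute constant. We claim that

$$Q=Q_D=(I-DG)^{-1}DG$$

is bounded for all $D\in\mathcal D$. From (10),

$$R_DN_DR_0^{\,j}\,(R_0E_2w)=R_0E_2\,QH_jw,\qquad j=0,1,2,$$

where $H_0=I$, $H_1=U+\tau I$ and $H_2=U^2+\tau U+\tau^2I$. Consequently

$$\|hQ\|_*\le2,\qquad\|QH_1\|_*\le4,\qquad\|QH_2\|_*\le8. \tag{11}$$

This proves the claim when $h\ge\frac12$.

Let $h<\frac12$, so that $\frac35<\gamma<\frac32$. By (11), the matrices $QU^2=QH_2-\tau QH_1$ and $hQU=hQH_1-\tau hQ$ are bounded. Substituting $\gamma G=U-(h/z)I$, we find that

$$Q(\tau I+\gamma G)\quad\text{and}\quad QG^2\quad\text{are bounded for all }D\in\mathcal D. \tag{12}$$

Now take $D=\sigma I$ with $\sigma=\pm1$. Then $Q=\sigma G(I-\sigma G)^{-1}$, and

$$\tau I+\gamma G-\sigma(\gamma+\sigma\tau)G^2=(I-\sigma G)\big(\tau I+(\gamma+\sigma\tau)G\big).$$

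Multiplying by $Q$ and using (12) shows that $\tau G+(\gamma+\sigma\tau)G^2$ is bounded for both signs. Subtraction shows that $G^2$ is bounded, and hence so is $G$. For general $D$, the claim now follows from (12) and

$$\tau^2Q=Q(\tau I+\gamma G)(\tau I-\gamma G)+\gamma^2QG^2 .$$

Thus $\|(I-DG)^{-1}\|_*=\|I+Q_D\|_*\le K$ for an absolute constant $K$, and Lemma 3 applies. Moreover, (10) gives

$$B=\frac{3z}2\,G\Big(I-\frac{3\theta}4G\Big)^{-1},\qquad \frac{3\theta}4I\in\mathcal D.$$

Hence $\|DB\|_*\le3K\|DG\|_*$. Since $BD=B(DB)B^{-1}$, we conclude that

$$\kappa\le\max_D\|DB\|_*\le12mK^{m+1}n^{1/m}.$$

The choice $m=\lceil\sqrt{\log2n}\,\rceil$ gives the first bound. If $\|e\|=\|We\|_p$, then $\|w\|_*=\|WR_0E_2w\|_p$, and the second part of Lemma 3 gives the second bound. □

## 3 Examples

In this section, two families of matrices are analysed exactly.

**Example 1.** The convection–diffusion test matrices of [1] can be written as

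$$A=(4+p)I+T\otimes I_m+I_m\otimes T,\qquad T=\operatorname{tridiag}\big(-3(1+R_e),\ 0,\ 1+3R_e\big),$$

where $n=m^2$ and $R_e=q/(2m+2)$. Let $q\ge0$ and $p>-3$, which covers all the tests there.

The off-diagonal entries of $T$ have opposite signs, so $T$ is diagonally similar to a skew-symmetric matrix $\tilde T$. The matrix $\tilde T\otimes I_m+I_m\otimes\tilde T$ is skew-symmetric. It is singular because the spectrum of $\tilde T$ is symmetric about zero. Thus $A$ is diagonally similar to a normal matrix whose eigenvalue of least modulus is $4+p$. It follows that $\mu=\nu=1/(4+p)<1$, and Corollary 1(a) applies on every mesh. Table 1 lists the results.

**Table 1.** Exact worst-case asymptotic factors for the test problems of [1]

| $(q,p)$ | Unique optimal shift | $r(0)$ | $r_P$ |
|---|---|---|---|
| $(0,-1)$ | $0$ | $\sqrt{1/3}$ | $1/3$ |
| $(0,-0.5)$ | $0$ | $\sqrt{2/7}$ | $2/7$ |
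| $(1,-1)$ | $0$ | $\sqrt{1/3}$ | $1/3$ |

The optimal shift agrees with the value found experimentally in [1] for one right-hand side. With zero shift and zero starting vectors, $x^{(2j-1)}=x^{(2j)}$ is the $j$-th Picard iterate. This explains why all fifteen BAS iteration counts reported there are odd.

**Example 2.** Let $n$ be even, and let $Z$ be the skew-symmetric matrix with all entries above the diagonal equal to $1$ (cf. [9]). Its principal minors equal $1$ in even order and $0$ in odd order. For $B=Z/2$ and $D\in\mathcal D$,

$$\det(I-BD)=\frac12\Big[\prod_i\Big(1+\frac{d_i}2\Big)+\prod_i\Big(1-\frac{d_i}2\Big)\Big]>0 .$$

So the AVE is uniquely solvable for every $b$. The eigenvalues of $Z$ solve $(\lambda+1)^n+(\lambda-1)^n=0$, which gives $r_P\ge\frac12\cot\frac\pi{2n}\sim n/\pi$. Unique solvability alone therefore permits a Picard factor of order $n$. By Theorem 5, contractivity of BAS permits only $n^{o(1)}$, whatever the shift and the norm.

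## 4 Conclusions

In the worst case over $b$, every nonzero shift slows the BAS method for symmetric matrices, inverse-nonnegative matrices, matrices of order at most two, and the test problems of [1]. Already in order three, a shift can make BAS converge globally where the Picard iteration fails. Among matrices for which BAS is contractive in an inner-product norm, the supremum of the Picard factor is exactly $\pi/2$.

For arbitrary norms our bounds do not match. The supremum is at least $\sqrt3$ in order six and at most $\exp(C\sqrt{\log2n})$ in order $n$, and we have not determined whether it is bounded in $n$. Theorems 3 and 5 assume contractivity, so they do not cover convergence that is contractive in no norm.
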